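# Arbitrary amplitude dynamics and Lorenz attractors in synchronous machine systems with passive loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the equilibrium points of a synchronous machine system reveal about its motion. We take any smooth, balanced, islanded system with an exponentially stable equilibrium whose frequency responds to the current drawn at a bus, and we connect a passive linear load to that bus. If the admittance and its derivative with respect to frequency are both uniformly small, every solution that stays nearby converges to a single equilibrium. Our main result shows that smallness of the admittance alone gives no such protection. A suitably designed load of arbitrarily small admittance produces small speed oscillations whose squared amplitudes obey, after rescaling and to any accuracy, any prescribed smooth differential equation on a ball. There are then exactly three nearby equilibria. For two copies of the system joined by a passive two-port, there are exactly two, one stable and one unstable. Using a known computer-assisted theorem, we also prove that two machines with series RL loads have a Lorenz attractor for an open set of parameters, with small load inductance, large inertia, and suitably chosen damping and torque.

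## 1. Introduction

An islanded grid has no infinite bus to fix its frequency. The frequency settles where generation and load balance, and the impedances that determine this balance themselves depend on frequency. Stability is usually assessed by finding the equilibrium points and linearizing about each, with small passive loads left out of the model. It is therefore important to know what this procedure can miss.

For synchronous machine (SM) models that retain the stator dynamics, sufficient stability conditions are given by Caliskan and Tabuada (2014), Barabanov et al. (2017), Natarajan and Weiss (2018) and Jiang (2026). Our starting point is Khodabakhshloo, Ratnam and Petersen (2026). They reduce the equilibrium problem to a polynomial in the frequency, of degree 3 for one machine and degree 18 for two. They warn that nearby stable equilibria could be troublesome, and note the difficulty of finding a Lyapunov function for two machines.

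Complicated motion was proved for nearly integrable swing equations with three or more machines by Kopell and Washburn (1982) and Salam et al. (1984). Chaotic attractors have been studied mainly by simulation; see Chiang et al. (1993) and the survey of Almomani and Ajjarapu (2026). Outside power systems, Poláčik (1991), Faria and Magalhães (1995) and Choi and LeBlanc (2006) realize prescribed Taylor polynomials on center manifolds. We use their general strategy. They choose the nonlinearity, whereas here it is fixed and only a passive linear circuit is free. Herrero et al. (2012) design linear parts to produce many Hopf bifurcations. Multistability of an oscillator under weak frequency-dependent feedback is familiar from lasers (Lang and Kobayashi, 1980). Our route to a Lorenz attractor follows Shil'nikov et al. (1993), and Karatetskaia et al. (2024) obtain such attractors for phase oscillators.

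In this paper, we first show that an exponentially stable equilibrium withstands all linear loads whose admittance is small in the Lipschitz norm (Theorem 1). Next, provided the equilibrium frequency responds to the load, we show that passive loads that are small in any weaker Hölder norm can produce approximately any amplitude dynamics (Theorem 2). In particular, two machines with just two equilibria can have any finite number of attractors. These loads have high order and sharp resonances, and the oscillations are small. Finally, we show that persistent chaos does not require such loads. It occurs in the two-machine circuit of Khodabakhshloo et al. once the loads have a small inductance, for large inertia and suitable damping and torque (Theorem 3).

Section 2 presents the models. Section 3 constructs a reduced model with prescribed equilibrium points. Section 4 proves the three theorems and gives examples, and Section 5 concludes.

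## 2. Synchronous Machine Systems

Balanced three-phase signals are written as complex numbers, and $j^2=-1$. An *equilibrium* is a constant solution in the $dq$ frame, that is, after the common rotation has been divided out.

### 2.1 Synchronous machine

A round-rotor machine with constant field current and rotor angle $\theta$ has electromotive force $b\dot z$, where $z=e^{j\theta}$ and $b>0$. With a series RL circuit it satisfies

$$\dot\theta=\omega,\qquad J\dot\omega=T_m-D\omega-b\operatorname{Im}(\bar z\,i_s),\qquad L\frac{di_s}{dt}=-Ri_s+b\dot z. \tag{1}$$

Setting $\bar z i_s=-i_d+ji_q$ gives the single-machine model of Khodabakhshloo et al.

### 2.2 A general system with an additional load

Let a current $i$ be drawn from a bus with voltage $v$. In the $dq$ frame of a reference rotor angle $\theta$, we write the system as

$$\dot\theta=\omega(q,u),\qquad \dot q=F(q,u),\qquad v=e^{j\theta}V(q,u),\qquad u=e^{-j\theta}i. \tag{2}$$

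Here $q$ is a real vector and $\omega,F,V$ are smooth. This form allows any number of machines, with saliency, damper windings, exciters and droop governors. It requires $v$ to be a function of the state and of $i$, as it is at a bus with a shunt resistor or capacitor.

**(A1)** $F(q^e,0)=0$, the Jacobian $F_q$ at this point is Hurwitz, and $\omega^e=\omega(q^e,0)>0$.

To first order, a constant $u$ shifts the equilibrium frequency by

$$(\omega_u-\omega_qF_q^{-1}F_u)u=-\operatorname{Im}(\gamma u). \tag{3}$$

This identity defines $\gamma\in\mathbb C$.

**(A2)** $V^e=V(q^e,0)\ne0$ and $\gamma\ne0$.

We fix a sufficiently small closed ball $\mathcal U$ about $(q^e,0)$, depending only on (2).

A *passive load* is a relation $i=Y(d/dt)v$, where $Y$ is real, rational, strictly proper and stable, and $\operatorname{Re}Y(j\nu)>0$ for all real $\nu$. By Brune (1931), such a $Y$ is the admittance of a circuit of resistors, inductors, capacitors and ideal transformers with minimal state equations. We use these state equations.

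We consider $p=1$ or $p=2$ copies of (2). For $p=2$, the load is a two-port joining the two buses. Its admittance matrix has eigenvectors $(1,\pm1)$, and both eigenvalues are passive admittances. It is built from two one-ports and ideal transformers. A state is *in $\mathcal U$* if $(q,u)\in\mathcal U$ for each copy.

### 2.3 Two SMs with co-located impedance loads

Consider two identical machines with equal torques and stator impedances $Z_s=R_s+sL$. Each supplies a load $Z_L=R_L+sL_L$, and a line $Z_3=sL_3$ joins the two buses. The circuit of Khodabakhshloo et al. has $L_L=0$. The sum and difference modes have admittances

$$Y_+=\frac1{Z_s+Z_L},\qquad Y_-=\Big(Z_s+\frac{Z_LZ_3}{2Z_L+Z_3}\Big)^{-1}. \tag{4}$$

Write $K_\pm(s)=b^2sY_\pm(s)=C_\pm(s-A_\pm)^{-1}B_\pm+E_\pm$. The states $\psi_+\in\mathbb C$ and $\psi_-\in\mathbb C^2$ are the modal currents, shifted by constant multiples of the inputs. Since $R_s,R_L>0$, the matrices $A_\pm$ are Hurwitz.

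Put $\theta_{1,2}=\theta\mp\delta$ and $\omega=\dot\theta$, so that $z_{1,2}=e^{j\theta}(\cos\delta\mp j\sin\delta)$. Adding and subtracting the equations of the two machines gives the nine-dimensional system

$$\begin{aligned}
\dot\psi_+&=(A_+-j\omega)\psi_++B_+\cos\delta,& W_+&=C_+\psi_++E_+\cos\delta,\\
\dot\psi_-&=(A_--j\omega)\psi_-+B_-\sin\delta,& W_-&=C_-\psi_-+E_-\sin\delta,\\
J\dot\omega&=T_m-D\omega-\operatorname{Im}(W_+\cos\delta+W_-\sin\delta),\\
J\ddot\delta&=-D\dot\delta-\operatorname{Re}(W_-\cos\delta-W_+\sin\delta).
\end{aligned} \tag{5}$$

### 2.4 The phase model

We will reduce (2), with a weak narrowband load, to the *phase model*

$$\theta_l'=-\operatorname{Im}\big(\bar z_l(C\psi)_l\big),\qquad \psi'=A\psi+Bz,\qquad z_l=e^{j\theta_l},\qquad 1\le l\le p. \tag{6}$$

The matrices are complex, $A$ is Hurwitz, and $H(s)=C(s-A)^{-1}B$. For $p=2$, the filter is the direct sum of two *channels* $H_\pm$, driven by $(z_1\pm z_2)/2$. For $p=1$, we put $H_+=H_-=H$. Define real functions $\beta_\pm,f_\pm$ by

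$$\kappa_\pm(y):=jy+H_\pm(jy)=\beta_\pm(y)-jf_\pm(y),\qquad y\in\mathbb R. \tag{7}$$

We also write $\bar H(s)=\overline{H(\bar s)}$.

An *attracting manifold* is a locally invariant manifold that nearby solutions approach exponentially for as long as they remain near it. We use two standard tools.

- **Persistence** (Fenichel, 1971, 1979). Suppose that an invariant manifold contracts exponentially in the normal directions, and that its internal flow has derivatives bounded for all time. Then compact pieces persist under small perturbations as attracting manifolds, which contain all nearby equilibria. They have any prescribed finite smoothness, jointly in the state and the parameters.
- **Center manifolds and normal forms**, with parameters and symmetries (Vanderbauwhede, 1989; Haragus and Iooss, 2011), in the form stated at (16).

## 3. Equilibrium Points for the Phase Model

This section determines the equilibria of (6). It then constructs a filter for which one equilibrium has many neutral modes.

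### 3.1 Equilibrium conditions and linearization

For $p=1$, the equilibria correspond to the speeds $y$ with $f(y)=0$. For $p=2$, let $\delta=(\theta_2-\theta_1)/2$ modulo $\pi$. The calculation leading to (5) gives

$$f_+(y)\cos^2\delta+f_-(y)\sin^2\delta=0,\qquad (\beta_-(y)-\beta_+(y))\sin\delta\cos\delta=0. \tag{8}$$

Consider an equilibrium with speed $y_0$, and with $\delta=0$ if $p=2$. Put

$$\chi_\pm(s)=s+\tfrac12\big[H_\pm(s+jy_0)+\bar H_\pm(s-jy_0)\big]-\beta_+(y_0). \tag{9}$$

**Lemma 1.** *The eigenvalues with $\operatorname{Re}s\ge0$ are, with multiplicity, the zeros there of $\chi_+(s)/s$ and, if $p=2$, of $\chi_-(s)$. If one channel satisfies $\chi(0)\ge0$ and $f(y_0+y)\le f(y_0-y)$ for all $y>0$, then $\operatorname{Re}(\chi(s)/s)>0$ for $\operatorname{Re}s>0$.*

*Proof.* Substitute $z_l=e^{jy_0t}(1+j\vartheta_l)$, linearize, and eliminate the stable filter states by a Schur complement. The sum mode gives $\chi_+$ and the difference mode gives $\chi_-$. Dividing out the common rotation removes the factor $s$. On the imaginary axis,

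$$\chi_\pm(jy)=\frac{\beta_\pm(y_0+y)+\beta_\pm(y_0-y)}2-\beta_+(y_0)+j\,\frac{f_\pm(y_0-y)-f_\pm(y_0+y)}2. \tag{10}$$

Thus $(\chi(s)-\chi(0))/s$ has nonnegative real part on the axis. It is analytic in the closed right half-plane and equals $1$ at infinity, so its real part is positive inside. Adding $\chi(0)/s$ preserves this. ∎

Note that $\chi_+'(0)=-f_+'(y_0)$ and $\chi_-(0)=\beta_-(y_0)-\beta_+(y_0)$. If the first number is negative, or if $p=2$ and the second is negative, there is a positive real eigenvalue. Equilibria with $\delta=\pi/2$ are treated by replacing $z_2$ with $-z_2$, which exchanges the channels.

### 3.2 Choice of the filter

Fix rationally independent numbers $\Omega_1,\dots,\Omega_n>0$ and an even integer $M\ge2$. For $m\in\mathbb Z^n$, let $|m|=\sum|m_k|$ and $y_m=m\cdot\Omega$. Let $\sigma(m)$ be $+$ for even $|m|$ and $-$ for odd $|m|$. Put $\Lambda=\{m:1\le|m|\le M\}$. For $m\in\Lambda$, we call $y_m$ a *node* of channel $\sigma(m)$. The nodes are distinct and nonzero. Write $\beta_m=\beta_{\sigma(m)}(y_m)$.

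**Lemma 2.** *There is a filter with the following properties.*

*(a) For $m\in\Lambda$, the function $f_{\sigma(m)}$ vanishes to order exactly $2M$ at $y_m$. If $|m|$ is odd, it is nonpositive near $y_m$.*

*(b) All other real zeros are simple. For $p=1$, they are three points $y_a<y_b<0$. For $p=2$, they are $0$ for $f_+$ and one point $y_a<0$ for $f_-$; moreover, $\beta_->\beta_+$ on $[y_a,0]$.*

*(c) The equilibrium of speed $0$ has simple eigenvalues $\pm j\Omega_k$, which are zeros of $\chi_-$. Its other eigenvalues have negative real parts. For $p=1$, the equilibrium of speed $y_a$ is exponentially stable.*

*The values $\beta_m$, $2\le|m|\le M$, can be varied in an open set, with those for $|m|\le1$ fixed, without losing these properties.*

*Proof.* **Step 1: smooth profiles.** Choose small symmetric intervals about the nodes. Let $\Theta_\pm:\mathbb R\to[0,1]$ be smooth, even, and equal to $1$ outside these intervals. Let it vanish only at the nodes of its channel, to order exactly $2M$. Put $\hat f_\pm=\Theta_\pm\Gamma_\pm$, where $\Gamma_\pm$ is smooth, has simple zeros, and equals $-y$ for large $|y|$. We choose $\Gamma_\pm$ as follows.

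- For $p=2$, take $\Gamma_+=-y$. Take $\Gamma_-'<0$, with the zero $y_a$ of $\Gamma_-$ to the left of all the intervals.
- For $p=1$, choose $y_a<y_b<0$ so that $y_b-y_a>1$ and $(y_a,y_b)$ contains the intervals about the negative nodes. Take $\Gamma=-y$ outside $[y_a-1,y_b/2]$. For $y<0$, require $y<\Gamma(y)\le-y$, with $\Gamma$ negative on $(y_a,y_b)$ and positive outside $[y_a,y_b]$.

In both cases,

$$\hat f_\pm(y)-\hat f_\pm(-y)=\Theta_\pm(y)\big(\Gamma_\pm(y)-\Gamma_\pm(-y)\big)\le0\qquad(y>0). \tag{11}$$

This difference has a simple zero at $0$, zeros of order $2M$ at the nodes of the channel, and no others. For $p=1$, we also have

$$\hat f(y_a+y)<\hat f(y_a-y)\qquad(y>0). \tag{12}$$

Indeed, the right side is positive, while the left side is positive only when $y_a+y\in(y_b,0)$. In that case $y>1$, so the right side equals $|y_a-y|$, and the left side is at most $|y_b|$.

These inequalities and zero patterns survive if we subtract from $\hat f_\pm$ a *bump*, meaning a nonnegative smooth function with compact support in $(0,\infty)$ away from the nodes.

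**Step 2: real parts.** Put $h_\pm(y)=-y-\hat f_\pm(y)$ and

$$\hat H_\pm(s)=\frac j\pi\int\frac{h_\pm(t)}{s-jt}\,dt .$$

By the Plemelj formula, the functions (7) associated with $\hat H_\pm$ are $\hat f_\pm$ and

$$\hat\beta_\pm(y)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{h_\pm(t)}{y-t}\,dt .$$

For $p=2$, subtract a large multiple of a bump from $\hat f_+$. This lowers $\hat\beta_+$ on $[y_a,0]$, so we can obtain $\hat\beta_->\hat\beta_++1$ there.

Next, we arrange that

$$\hat\beta_-(\Omega_k)+\hat\beta_-(-\Omega_k)=2\hat\beta_+(0),\qquad 1\le k\le n. \tag{13}$$

Fix a nonzero smooth $\Phi\ge0$ supported in $(1,2)$. Subtracting $\Phi(\pm(y-\Omega_k)/d)$ from $\hat f_-$ changes $\hat\beta_-(\Omega_k)$ by $\mp c$, where $c>0$ is independent of $d$. The changes at the other $\Omega_l$ and on $y\le0$ are $O(d)$.

In the limit $d\to0$, positive coefficients for these $2n$ bumps can therefore produce any prescribed corrections in (13). The limiting linear map is onto, so a nearby positive solution exists for small $d$. For $p=2$, the inequality $\hat\beta_->\hat\beta_+$ on $[y_a,0]$ survives.

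**Step 3: rational approximation.** In the variable $(s-1)/(s+1)$, each $\hat H_\pm$ is analytic in the unit disc and smooth up to its boundary. Its Taylor polynomials converge with all derivatives. Hence polynomials in $(s+1)^{-1}$ without constant term approximate $\hat H_\pm$ uniformly on the imaginary axis, together with $2M+1$ derivatives.

Hermite interpolation by such polynomials, of a fixed degree, restores the derivatives of orders $0,\dots,2M$ at $y=0$ and at the nodes. The corrections tend to zero. The remaining error is small in $C^{2M+1}$ and vanishes to order $2M+1$ at those points. Therefore (a), (b) and (11)–(13) hold for the resulting $H_\pm$, with $y_a,y_b$ slightly moved.

The same interpolation lets us perturb the $\beta_m$, $2\le|m|\le M$, independently. We thus obtain $\beta_m+\beta_{-m}\ne2\beta_0$ for these $m$, on an open set of choices.

By Lemma 1, the equilibrium of speed $0$ has no eigenvalue with positive real part. By (b), zero is not an eigenvalue. By (10) and (11), an imaginary eigenvalue must come from a node, and the real part of (10) vanishes there exactly when $|m|=1$. These zeros are simple, since a function with positive real part in a half-plane cannot have a multiple zero at a regular boundary point. Finally, (12) and Lemma 1 give stability at $y_a$ for $p=1$. ∎

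By adding a small high power of $(s+1)^{-1}$ before interpolating, we can make the degree of $H_\pm$ exceed that of all the interpolants. Each channel is then realized minimally by a chain of first-order lags. Later interpolations change only $C$ and preserve minimality.

### 3.3 Removing the multiple zeros

For $m\in\Lambda$, let $H_m$ be an interpolant in channel $\sigma(m)$ with $H_m(jy)=-j+O((y-y_m)^{2M+1})$. Let it vanish to order $2M+1$ at $0$ and at the other nodes. For small real $\mu=(\mu_m)$, put

$$H^\mu=H+\sum_{m\in\Lambda}\mu_mH_m. \tag{14}$$

The equilibrium of speed $0$ does not move. Near $y_m$, we have

$$f^\mu_{\sigma(m)}(y)=\mu_m+(c+o(1))(y-y_m)^{2M},\qquad c\ne0 .$$

Call $\mu$ *admissible* if each $\mu_m$ is nonzero and has the sign of the corresponding $c$. For odd $|m|$, this sign is negative.

For small admissible $\mu$, only the simple zeros remain. If $p=1$, there are three equilibria. The one near $y_a$ is exponentially stable, and the one near $y_b$ is unstable because $f'>0$ there.

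If $p=2$, the first equation in (8) places $y$ between the zeros of $f_-$ and $f_+$. There $\beta_->\beta_+$, so $\delta=0$ or $\pi/2$. There are therefore exactly two equilibria, and the one with $\delta=\pi/2$ has a positive eigenvalue. In both cases, all the equilibria have invertible Jacobians.

## 4. Stability Analysis for Synchronous Machine Systems

We first treat the general system (2), and then the two-machine circuit (5).

### 4.1 A system with a small additional load

**Theorem 1.** *Assume (A1), and let $p=1$. There is $\eta_0>0$ such that the following holds for every passive load with*

$$\sup_\nu|Y(j\nu)|+\sup_\nu\Big|\frac{d}{d\nu}Y(j\nu)\Big|<\eta_0 .$$

*The loaded system has exactly one equilibrium in $\mathcal U$. It is exponentially stable, and every solution that remains in $\mathcal U$ converges to it.*

*Proof.* For small constant $u$, the system (2) has an equilibrium with speed $\nu(u)$ and voltage $V(u)$, both smooth in $u$. For small $\eta_0$, the map $u\mapsto Y(j\nu(u))V(u)$ is a contraction of a small disc. Its fixed point gives an equilibrium in $\mathcal U$, with speed $\nu_*$ and voltage $V_*$.

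Denote deviations from this equilibrium by tildes, and the $L^2(0,t)$ norm by $\|\cdot\|$. Along a solution in $\mathcal U$, a quadratic Lyapunov function for $F_q$ gives

$$\|\tilde q\|+\|\tilde\omega\|+\|\tilde V\|\le c\|\tilde u\|+O(1),$$

uniformly in $t$, with $c$ independent of $Y$.

The function $Y_1(s)=(Y(s)-Y(j\nu_*))/(s-j\nu_*)$ is stable, and $|Y_1(j\nu)|\le\eta_0$. Since $z=e^{j\theta}$ satisfies $\dot z-j\nu_*z=j\tilde\omega z$, we have

$$z\tilde u=Y(d/dt)[z\tilde V]+V_*Y_1(d/dt)[j\tilde\omega z]$$

up to an exponentially decaying term. Hence $\|\tilde u\|\le c(1+|V_*|)\eta_0\|\tilde u\|+O(1)$.

For small $\eta_0$, all these deviations are therefore square integrable. Then $\tilde q\to0$, because its derivative is bounded. The deviation of the load state in the $dq$ frame obeys an exponentially stable linear equation forced by $\tilde\omega$ and $\tilde V$, so it also tends to zero. Convergence implies uniqueness. The same estimates apply to the linearized system and give exponential stability. ∎

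**Theorem 2.** *Assume (A1) and (A2), and let $p\in\{1,2\}$. Let $X$ be any smooth vector field on a closed ball $\mathcal B\subset(0,\infty)^n$. Let $\Omega_1,\dots,\Omega_n>0$ be rationally independent, let $r\ge1$ be an integer, and let $\eta>0$. There are passive $p$-port loads $Y_\varepsilon$ with*

$$\sup_\nu|Y_\varepsilon(j\nu)|=O(\varepsilon),\qquad \sup_\nu\Big|\frac d{d\nu}Y_\varepsilon(j\nu)\Big|=O(1),$$

*such that the following statements hold for all sufficiently small $\varepsilon>0$.*

*(i) For $p=1$, there are exactly three equilibria in $\mathcal U$. The slowest and fastest are exponentially stable, and the third is unstable. For $p=2$, there are exactly two equilibria in $\mathcal U$, one exponentially stable and one unstable.*

*(ii) There is an attracting manifold in $\mathcal U$, with coordinates $(x,\varphi)\in\mathcal B\times\mathbb T^n$, on which*

$$\dot x=\varepsilon c\,\big(X(x)+E\big),\qquad \dot\varphi=\varepsilon(\Omega+E_1),\qquad \dot\theta_1=\omega_\varepsilon-\varepsilon a\Big(\sum_k\Omega_k\sqrt{x_k}\,\sin\varphi_k+E_2\Big). \tag{15}$$

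*Here $a,c>0$ are independent of $\varepsilon$, and $\omega_\varepsilon=\omega^e+O(\varepsilon)$ is a constant. The errors are functions of $(x,\varphi)$ with $\|E\|_{C^r},\ \sup|E_1|,\ \sup|E_2|<\eta$.*

Thus the $x_k$ are, up to scale, the squared amplitudes of $n$ oscillations in the rotor speed. The two bounds imply that $Y_\varepsilon\to0$ in every Hölder norm of exponent less than one. Under (A2), no such norm can replace the Lipschitz norm in Theorem 1.

We prove Theorem 2 first for the phase model, and then transfer it to (2).

### 4.2 Amplitude equations of the phase model

By the Weierstrass theorem, we can approximate $X$ within $\eta/3$ in $C^r(\mathcal B)$ by a polynomial field

$$\Pi_k(x)=x_kQ_k(x_1^2,\dots,x_n^2),\qquad Q_k(0)<0 .$$

This is possible because $\mathcal B$ lies in the open positive orthant. Choose an even $M>\deg\Pi$, and take the family (14).

By Lemma 2(c), the equilibrium of speed $0$ has an attracting center manifold, of any prescribed finite smoothness in the state and in $\mu$. Since the $\Omega_k$ are rationally independent, it has normal form coordinates $\xi\in\mathbb C^n$ in which

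$$\xi_k'=\xi_k\big(j\Omega_k+P_k(I,\mu)\big)+\text{remainder},\qquad I_k=|\xi_k|^2. \tag{16}$$

The $P_k$ are polynomials without constant term. The Taylor expansion of the remainder in $(\xi,\bar\xi,\mu)$ vanishes through degree $2M$. For $p=2$, the critical eigenvectors belong to the difference mode. We can therefore arrange that exchanging the two oscillators acts as $\xi\mapsto-\xi$.

**Step 1: the Taylor expansion.** Let $\mathcal P$ be the algebra of polynomials in $(\xi,\bar\xi,\mu)$ modulo terms of degree greater than $2M$. Let $\xi^{[m]}$ be the product of the factors $\xi_k^{m_k}$ for $m_k\ge0$ and $\bar\xi_k^{\,|m_k|}$ for $m_k<0$. Then $\mathcal P=\bigoplus_m\mathcal P_m$, where $\mathcal P_m$ consists of $\xi^{[m]}$ times polynomials in $(I,\mu)$.

Differentiation along (16) defines a derivation $\mathcal L$ of $\mathcal P$. It preserves $\mathcal P_m$, where it equals $jy_m$ plus an operator that raises degrees. In particular, it is invertible on $\mathcal P_m$ for $m\ne0$. The Taylor polynomial of the mean speed can thus be written as $w_0+\mathcal L\vartheta_0$. Here $w_0\in\mathcal P_0$ is real without constant term, and $\vartheta_0$ is real without a $\mathcal P_0$ component.

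Put $\vartheta=\vartheta_0$ if $p=1$, and $\vartheta=\vartheta_0-\delta$ if $p=2$. The coefficient of each $\xi_k$ in $\vartheta$ is nonzero, since otherwise the unforced stable filter would have an imaginary eigenvalue. Rescale $\xi$ so that the linear part of $\vartheta$ is $\sum(\xi_k+\bar\xi_k)$. Write

$$Z=e^{j\vartheta}=\sum_mZ_m,\qquad Z_m=\xi^{[m]}\big(\zeta_m+O(|I|+|\mu|)\big),\qquad \zeta_{\pm e_k}=j .$$

Appendix A shows that the freedom in Lemma 2 allows us to take $\zeta_m\ne0$ for all $m\in\Lambda$.

Let $\mathcal D=-j\mathcal L+w_0$. On $\mathcal P_m$, it equals $y_m+\mathcal N$, where $\mathcal N$ raises degrees. Multiply the filter state in the frame of the mean angle by $e^{j\vartheta_0}$. The result $\Psi$ satisfies $j\mathcal D\Psi=A\Psi+B\mathbf Z$, where $\mathbf Z=Z$ for $p=1$ and $\mathbf Z=(Z(\xi),Z(-\xi))$ for $p=2$.

Since $j\mathcal D$ has imaginary spectrum, $C\Psi=H^\mu(j\mathcal D)\mathbf Z$. The even part of $Z$ passes through $H_+^\mu$, and the odd part through $H_-^\mu$. Also, $\theta_1'=\operatorname{Im}(\bar Z\,j\mathcal DZ)$. The first equation of (6) therefore becomes

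$$\operatorname{Im}\Big(\bar Z\sum_m\kappa^\mu_{\sigma(m)}(\mathcal D)Z_m\Big)=0\quad\text{in }\mathcal P. \tag{17}$$

**Step 2: a balance law.** The next identity is analogous to the wave action balance of Whitham (1974). Let $\partial_k=j(\xi_k\partial_{\xi_k}-\bar\xi_k\partial_{\bar\xi_k})$. Then $\partial_k\vartheta$ is real, and

$$\bar Z\,\partial_k\vartheta=j\,\partial_k\bar Z=\sum_m m_k\overline{Z_m}.$$

Multiplying (17) by $\partial_k\vartheta$ and taking the $\mathcal P_0$ component gives

$$\sum_{m\in\Lambda}m_k\operatorname{Im}\big(\overline{Z_m}\,\kappa^\mu_{\sigma(m)}(y_m+\mathcal N)Z_m\big)=0 .$$

The terms with $|m|>M$ are absent because their degree exceeds $2M$.

By Lemma 2(a), we may replace $\kappa^\mu_{\sigma(m)}(y_m+\mathcal N)$ here by

$$\beta_m-j\mu_m+\sum_{d=1}^{2M-1}\beta_{m,d}\,\mathcal N^d,$$

with real coefficients $\beta_{m,d}$. For $U,W\in\mathcal P_m$, the product rule gives $\mathcal L(\bar UW)=j(\bar U\,\mathcal NW-\overline{\mathcal NU}\,W)$. Hence the real polynomials

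$$S_{m,d}=\sum_{l=0}^{d-1}\overline{\mathcal N^lZ_m}\;\mathcal N^{d-1-l}Z_m$$

satisfy $\mathcal LS_{m,d}=-2\operatorname{Im}(\overline{Z_m}\,\mathcal N^dZ_m)$, by telescoping. With $\mathcal A_k=-\frac12\sum_{m,d}m_k\beta_{m,d}S_{m,d}$, we obtain

$$\mathcal L\mathcal A_k=\sum_{m\in\Lambda}m_k\,\mu_m\,|Z_m|^2 . \tag{18}$$

Each $\mathcal A_k$ is a polynomial in $(I,\mu)$. It equals $a_kI_k$ plus terms of degree at least three in $\mathcal P$, where

$$a_k=-\tfrac12\big(\beta_-'(\Omega_k)-\beta_-'(-\Omega_k)\big)=-\frac d{dy}\chi_-(jy)\Big|_{y=\Omega_k}.$$

Since $j\Omega_k$ is a simple zero, $a_k\ne0$.

**Step 3: choice of the parameters.** For small $\rho>0$, put $\xi_k=\rho\sqrt{x_k}\,e^{j\varphi_k}$ and

$$\mu_m=c_m\rho^{2(M-|m|)}\quad(|m|\text{ odd}),\qquad \mu_m=\pm\rho^{2M}\quad(|m|\text{ even}).$$

We take $c_m<0$ and choose the remaining signs so that $\mu$ is admissible. Since $M$ is even, $\mu=O(\rho^2)$.

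Let $\mathcal R_k=2I_k\operatorname{Re}P_k$. The left side of (18) is $(\partial\mathcal A/\partial I)\mathcal R$, and $\partial\mathcal A/\partial I=\operatorname{diag}(a_k)+O(\rho^2)$. Every discarded monomial is $O(\rho^{2M+1})$. Consequently,

$$\mathcal R_k(\rho^2x,\mu)=\rho^{2M}\Big(\frac1{a_k}\sum_{m\in\Lambda,\ |m|\text{ odd}}m_kc_m|\zeta_m|^2\prod_lx_l^{|m_l|}+O(\rho)\Big), \tag{19}$$

in $C^r$ on bounded sets of $x$.

Fix an exponent vector $\alpha$ of odd degree less than $M$. The vectors $m=(\pm\alpha_1,\dots,\pm\alpha_n)$ sum to zero. They also span the coordinate subspace indexed by $\{k:\alpha_k>0\}$. Every vector in that subspace is therefore a combination of them with strictly negative coefficients. All monomials of $\Pi_k$ have odd degree and contain $x_k$. Since $\zeta_m\neq0$, we can choose the $c_m<0$ so that the leading term in (19) is exactly $\Pi_k(x)$.

Including the remainder in (16), we obtain on $\mathcal B\times\mathbb T^n$

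$$x'=\rho^{2M-2}\big(\Pi(x)+O(\rho)\big),\qquad \varphi'=\Omega+O(\rho),\qquad \theta_1'=-2\rho\sum_k\Omega_k\sqrt{x_k}\sin\varphi_k+O(\rho^2),$$

with errors measured in $C^r$. Differentiating (19) at $x=0$ shows that the critical eigenvalues now have real parts $\frac12\rho^{2M-2}(Q_k(0)+O(\rho))<0$. The remainder changes these eigenvalues only by $O(|\mu|^{2M})$. Thus the equilibrium of speed $0$ is exponentially stable.

Together with Section 3.3, this proves the analogues of (i) and (ii) for the phase model. We fix $\rho$ so that the normalized errors are below $2\eta/3$, and from now on write $H$ for $H^\mu$.

### 4.3 Proof of Theorem 2

**Step 1: the load.** Put $G=H/(\gamma V^e)$ and define

$$Y_\varepsilon(s)=\varepsilon\Big[\frac{c_0}{s+1}+G\Big(\frac{s-j\omega_\varepsilon}\varepsilon\Big)+\bar G\Big(\frac{s+j\omega_\varepsilon}\varepsilon\Big)\Big],\qquad \omega_\varepsilon=\omega^e-\varepsilon c_0\operatorname{Im}\frac{\gamma V^e}{1+j\omega^e}. \tag{20}$$

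For $p=2$, the first term is a multiple of the identity. The function $Y_\varepsilon$ is real, stable and strictly proper, and it satisfies the two stated bounds.

In either channel, let $N(s)$ be the sum of the last two terms in the bracket. For small $\varepsilon$, it is bounded on the imaginary axis and on $|s|\ge2\omega^e$, by a constant independent of $\varepsilon$ and $c_0$. Its Laurent series at infinity has real coefficients and no constant term. Cauchy's estimates therefore give

$$|\operatorname{Re}N(j\nu)|\le \frac{c_1}{1+\nu^2},$$

with $c_1$ independent of $\varepsilon$ and $c_0$. Taking $c_0>c_1$ makes $Y_\varepsilon$ passive.

In the frame rotating at speed $\omega_\varepsilon$, a realization is

$$\begin{gathered}
\dot\psi_0=-(1+j\omega_\varepsilon)\psi_0+v,\qquad
\dot\psi_1=\varepsilon(A\psi_1+Bv/V^e),\\
\dot\psi_2=-2j\omega_\varepsilon\psi_2+\varepsilon(\bar A\psi_2+\bar Bv/V^e),\qquad
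i=\varepsilon(c_0\psi_0+\gamma^{-1}C\psi_1+C_2\psi_2),
\end{gathered}$$

where $C_2=V^e\bar C/\overline{\gamma V^e}$. The three blocks are minimal and have disjoint spectra. These equations are therefore equivalent to those of the circuit.

**Step 2: reduction.** At $\varepsilon=0$, consider the set

$$q_l=q^e,\qquad \psi_{0,l}=e^{j\theta_l}V^e/(1+j\omega^e).$$

It is an invariant manifold with coordinates $(\theta,\psi_1,\psi_2)$. Its normal directions contract exponentially, and its internal flow only rotates $\psi_2$. Any fixed bounded piece therefore persists as an attracting manifold, on which $q_l-q^e$ and $u_l$ are $O(\varepsilon)$.

Introduce the corrected angles $\phi_l=\theta_l-\omega_qF_q^{-1}(q_l-q^e)$. By (3),

$$\dot\phi_l=\omega^e-\omega_\varepsilon-\operatorname{Im}(\gamma u_l)+O(\varepsilon^2).$$

The choice of $\omega_\varepsilon$ cancels the contribution of $\psi_0$. Now put

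$$z_l=e^{j\phi_l},\qquad \psi_2=\frac{\varepsilon\bar Bz}{2j\omega_\varepsilon}+\sqrt\varepsilon\,w .$$

In the time $\varepsilon t$, the equations on the manifold become

$$\begin{aligned}
\phi_l'&=-\operatorname{Im}\big(\bar z_l(C\psi_1)_l\big)+O(\sqrt\varepsilon),\\
\psi_1'&=A\psi_1+Bz+O(\sqrt\varepsilon),\\
w'&=(\bar A-2j\omega_\varepsilon/\varepsilon)w+O(\sqrt\varepsilon).
\end{aligned} \tag{21}$$

These estimates hold on bounded sets, with any prescribed finite number of derivatives. Without the error terms, (21) is the phase model together with a stable equation for $w$.

**Step 3: the attracting manifold.** Divide out the common rotation. Without the error terms, the center manifold of Section 4.2, placed at $w=0$, is invariant.

The Lyapunov–Perron construction of this manifold uses only exponential bounds for the linear flow, and a cut-off nonlinearity with small Lipschitz constant and bounded derivatives. The large term in (21) multiplies the linear flow of $w$ by a scalar of modulus one, so it does not affect those bounds. We include the terms depending on $\mu$ in the nonlinearity. One cut-off, chosen before $\rho$, then serves for all small $\rho$ and $\varepsilon$.

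The construction gives attracting invariant graphs for (21), uniformly bounded in $C^{r+2}$ and within $O(\sqrt\varepsilon)$ of the unperturbed graph in $C^0$. By interpolation, they converge in $C^{r+1}$. The equation for $\xi$ does not contain the large term, so the vector fields on the graphs converge in $C^r$.

Finally, $\theta_1-\phi_1$ is $\varepsilon$ times a smooth function on the manifold of Step 2. Its derivative in the original time is $O(\varepsilon(\varepsilon+|\psi_2|))=O(\varepsilon^{3/2})$. Returning to the stationary frame gives (15), with $c=\rho^{2M-2}$ and $a=2\rho$.

**Step 4: the equilibria.** At an equilibrium in $\mathcal U$ with speed $\nu$, we have $i=Y_\varepsilon(j\nu)v=O(\varepsilon)$. It follows that $q_l-q^e$, $\nu-\omega^e$ and $\psi_2$ are $O(\varepsilon)$, and that $\psi_1$ is uniformly bounded. If the piece in Step 2 is large enough, it contains all these equilibria, and they have $w=O(\sqrt\varepsilon)$.

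The last equilibrium equation of (21) can be solved uniquely for $w$. The remaining equations are a $C^1$-small perturbation of those of the phase model, whose equilibria are nondegenerate. The two sets of equilibria are therefore in bijection.

At corresponding equilibria, the Jacobian differs by $O(\sqrt\varepsilon)$ from a block diagonal matrix. One block is the Jacobian of the phase model. The other has a uniformly bounded resolvent on $\operatorname{Re}s\ge0$. Exponential stability and eigenvalues with positive real part both persist, which proves (i). ∎

**Corollary.** *Assume (A1) and (A2). Passive loads of arbitrarily small admittance, with the equilibria of Theorem 2(i), can produce any prescribed finite number of disjoint asymptotically stable invariant sets containing no equilibrium. They can also produce positive topological entropy.*

*Proof.* For the first claim, let $X$ point strictly inward on the boundaries of the required number of disjoint balls $\mathcal B_l$. For small $\eta$, each $\mathcal B_l\times\mathbb T^n$ is a trapping region in the attracting manifold. Its maximal invariant set is asymptotically stable, and contains no equilibrium because $\dot\varphi\ne0$.

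For the second, take $n=3$ and let a Poincaré map of $X$ be a Smale horseshoe on a rectangle $\Sigma$. For small $\eta$, consider any path in $\Sigma\times\mathbb T^3$ that crosses $\Sigma$ in the expanding direction. It contains a subpath over each of the two strips whose first return crosses $\Sigma$ again. Taking nested subpaths realizes every binary itinerary. ∎

### 4.4 Two interconnected machines serving RL loads

Capiński, Turaev and Zgliczyński (2018, Theorem 3) proved, with computer assistance, that the Shimizu–Morioka system

$$\dot x_1=x_2,\qquad \dot x_2=(1-x_3)x_1-\lambda x_2,\qquad \dot x_3=-\alpha x_3+x_1^2 \tag{22}$$

has a Lorenz attractor for a nonempty open set of $\alpha,\lambda>0$. The term is meant in the sense of the Afraimovich–Bykov–Shilnikov model. Such an attractor is transitive, has dense saddle periodic orbits, and persists under small smooth perturbations.

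**Theorem 3.** *Fix any $R_s,L,R_L,L_3,b>0$. For every sufficiently small $L_L>0$, there are $D>0$ and $J_0$ with the following property. For each $J\ge J_0$, there is $T_m>0$ for which (5) has a three-dimensional attracting manifold carrying a Lorenz attractor. This remains true after sufficiently small changes in all the parameters, including the individual torques.*

*Proof.* **Step 1: the operating frequency.** In this proof, write $K_\pm(j\nu)=\beta_\pm(\nu)+jg_\pm(\nu)$, and put $\Delta\beta=\beta_--\beta_+$ and $\Delta g=g_--g_+$. From (4),

$$Y_--Y_+=\frac{2Z_L^2}{(Z_s+Z_L)(Z_sZ_3+2Z_sZ_L+Z_LZ_3)} .$$

Set $\nu=R_Ly/L_L$. As $L_L\to0$,

$$\Delta\beta+j\Delta g=\frac{2b^2L_L^2}{L^2L_3}\Big(1-\frac1{y^2}-\frac{2j}y+O(L_L)\Big),$$

in $C^1$ near $y=1$. Also,

$$g_+(\nu)=\frac{b^2(R_s+R_L)\nu}{(R_s+R_L)^2+(L+L_L)^2\nu^2}$$

is decreasing at these frequencies. Hence there is $\nu_0>0$ at which

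$$\Delta\beta=0,\qquad \Delta\beta'\,\Delta g<0,\qquad g_+'<g_-',\qquad g_+'<0. \tag{23}$$

Choose $(\alpha,\lambda)$ in the open set above, with $\alpha\ne\lambda$. As $D$ ranges over $(-g_+',\infty)$, the ratio $(D+g_+')/(D+g_-')$ ranges over $(0,1)$. The substitution $\delta\mapsto\pi/2-\delta$ exchanges the two modes in (5) and preserves $\Delta\beta'\Delta g$. After making it if necessary, we can choose $D>0$ and $\Omega_0>0$ with

$$D+g_+'=\alpha\Omega_0,\qquad D+g_-'=\lambda\Omega_0 .$$

**Step 2: reduction.** Put $\varepsilon=1/J$ and $T_m=D\nu_0+g_+(\nu_0)+\varepsilon\tau$. Introduce

$$\begin{gathered}
\delta=\sqrt\varepsilon\,y_1,\qquad \dot\delta=\varepsilon^{3/2}y_2,\qquad \omega=\nu_0+\varepsilon y_3,\\
\psi_-=\sqrt\varepsilon\,\tilde\psi_-,\qquad \psi_+=(j\nu_0-A_+)^{-1}B_++\varepsilon\tilde\psi_+ .
\end{gathered}$$

The resulting equations are analytic in $\varepsilon$. At $\varepsilon=0$, the variables $y_1,y_3$ are constant, and the $\tilde\psi_\pm$ satisfy stable linear equations with inputs depending on them. Moreover,

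$$\dot y_2=-\operatorname{Re}\big(C_-\tilde\psi_-+E_-y_1-K_+(j\nu_0)y_1\big).$$

When $\tilde\psi_-$ is at equilibrium, this equals $-\Delta\beta(\nu_0)y_1=0$. There is therefore a manifold of equilibria, parametrized by $(y_1,y_2,y_3)$, whose normal eigenvalues have negative real parts. Any bounded piece persists as an attracting manifold, on which all the scaled variables have time derivatives $O(\varepsilon)$.

Rewrite the equation for $\psi_-$ as $\psi_-=(j\omega-A_-)^{-1}(B_-\sin\delta-\dot\psi_-)$, and similarly for $\psi_+$. On the manifold, this gives

$$W_+=K_+(j\omega)\cos\delta+O(\varepsilon^2),\qquad W_-=K_-(j\omega)\sin\delta+K_-'(j\nu_0)\dot\delta+O(\varepsilon^{5/2}).$$

Since $\operatorname{Re}K_-'(j\nu)=g_-'(\nu)$, the equations in the time $\varepsilon t$ are

$$y_1'=y_2,\qquad y_2'=-\lambda\Omega_0y_2-\Delta\beta'\,y_1y_3,\qquad y_3'=\tau-\alpha\Omega_0y_3-\Delta g\,y_1^2,$$

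up to errors $O(\varepsilon)$ in any prescribed $C^r$ norm.

**Step 3: identification.** Choose $\tau=-\alpha\Omega_0^3/\Delta\beta'$. Put $c^2=-\Delta\beta'\Delta g/\Omega_0^3$, which is positive by (23). The variables

$$x_1=cy_1,\qquad x_2=cy_2/\Omega_0,\qquad x_3=1+\Delta\beta'\,y_3/\Omega_0^2$$

satisfy (22) in the time $\Omega_0\varepsilon t$, up to $O(\varepsilon)$. Take the piece in Step 2 large enough to contain a trapping region for the Lorenz attractor. The attractor then persists for all small $\varepsilon$, and $T_m>0$ for such $\varepsilon$. For fixed $\varepsilon$, both the manifold and the attractor persist under further small changes of the parameters. ∎

### 4.5 Illustrative Examples

**Case 1: A generator with an additional load.** Let $R_L$ be the part of $R$ in (1) that represents the load, and draw the current $i$ across it. Put

$$f_0(\omega)=T_m-D\omega-\frac{b^2R\omega}{R^2+L^2\omega^2}.$$

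For constant $u$, the equilibrium condition is $f_0(\omega)=bR_L\operatorname{Im}\big(u/(R+j\omega L)\big)$. Hence

$$\gamma=-\frac{bR_L}{f_0'(\omega^e)(R+j\omega^eL)}\ne0,\qquad V^e=\frac{jbR_L\omega^e}{R+j\omega^eL}\ne0 .$$

Theorem 2 thus applies at every exponentially stable equilibrium with positive speed.

Take $D=L=R=1$, $b=4$ and $T_m=5$. The equilibrium equation is

$$\omega^3-5\omega^2+17\omega-5=0,$$

whose only real root lies in $(0,1/3)$. The Lyapunov condition of Khodabakhshloo et al. reads $1\ge4\omega^2/(1+\omega^2)$, and it holds strictly. The equilibrium is therefore globally exponentially stable.

After $Y_\varepsilon$ is connected, every equilibrium satisfies $|i_s|\le b/L+|u|$ in each copy. It follows that $u=O(\varepsilon)$, so every equilibrium lies in $\mathcal U$. The counts in Theorem 2(i) are then global. Two such generators, joined by an arbitrarily weak passive two-port, can have exactly two equilibria and as many attractors as desired.

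**Case 2: Two machines with RL loads.** The proof of Theorem 3 uses small $L_L$ only to obtain (23). Take

$$R_s=1,\quad L=18,\quad R_L=2,\quad L_L=1,\quad L_3=97/12,\quad b=10 .$$

At $\nu_0=1$, we have $Y_--Y_+=-12/4847$, so $\Delta\beta=0$. Direct evaluation gives

$$\Delta g\approx-0.248,\qquad\Delta\beta'\approx0.053,\qquad g_+'\approx-0.771,\qquad g_-'\approx-0.427 .$$

Thus (23) holds. The Lorenz attractors of Capiński et al. arise near $\lambda/\alpha=1.724$. This corresponds to $D\approx1.25$ and $T_m\approx2.06$, with $J$ sufficiently large. By contrast, the classical swing model of two identical machines reduces to a planar equation for $\delta$, which cannot be chaotic.

**Remarks.** Theorem 2 prescribes the dynamics of the amplitudes, while the phases $\varphi$ keep rotating. Its loads are finely tuned, and the speed variations are $O(\varepsilon)$. In Theorem 3, the angle varies by $O(J^{-1/2})$ on the attractor. We do not claim that either phenomenon is common in practice.

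Theorem 3 does not cover purely resistive loads. Condition (23) requires the argument of $Y_--Y_+$ to increase with frequency at $\nu_0$. For $L_L=0$, this function is the reciprocal of a Hurwitz cubic, so its argument always decreases.

## 5. Conclusion

An exponentially stable operating point of a balanced islanded system withstands passive loads whose admittance and frequency slope are both small. If its frequency responds to the load, smallness of the admittance alone permits approximately any amplitude dynamics. This happens with only three nearby equilibria for one system, and two for a coupled pair. The number and stability of the equilibria therefore give no bound on the number of attractors. Two machines with ordinary RL loads can also sustain a Lorenz attractor. Whether they can do so with purely resistive loads remains open.

## Appendix A. The coefficients $\zeta_m$

We show that all $\zeta_m$, $m\in\Lambda$, are nonzero for generic values of $\beta_m$, $2\le|m|\le M$.

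Treat $\xi_k$ and $\bar\xi_k$ as independent variables. For each $k$, retain one of them and set the other to zero. Set $\mu=0$ as well. This homomorphism annihilates $I$ and the range of $\mathcal N$. It sends $Z$ to $U=\sum\zeta_m\xi^{[m]}$, summed over one orthant, and it sends $\bar Z$ to $U^{-1}$. Through degree $M$, equation (17) becomes

$$U^{-1}\mathcal T_+U=U\,\mathcal T_-(U^{-1}),\qquad \mathcal T_\pm\xi^{[m]}=\beta_{\pm m}\xi^{[m]}. \tag{A.1}$$

The coefficient of $\xi^{[m]}$ expresses $(\beta_m+\beta_{-m}-2\beta_0)\zeta_m$ as a polynomial in the $\beta$'s and the $\zeta$'s of lower order. Starting from $\zeta_0=1$ and $\zeta_{\pm e_k}=j$, it determines each $\zeta_m$ as a rational function of the free values. It suffices to find one point at which none of these functions vanishes. That point need not be realized by a filter.

By (13), $\beta_{\pm e_k}=\beta_0\pm o_k$ for some $o\in\mathbb R^n$. Take

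$$\beta_m=\beta_0+o\cdot m+|m|(|m|-1).$$

The denominators $2|m|(|m|-1)$ are nonzero for $|m|\ge2$. Let $\mathcal E$ and $\mathcal O$ be the derivations that multiply $\xi^{[m]}$ by $|m|$ and $o\cdot m$, respectively. Then

$$\mathcal T_\pm=\beta_0\pm\mathcal O+\mathcal E(\mathcal E-1).$$

Let $S$ be the sum of the retained variables. For $U=e^{jS}$, both sides of (A.1) equal $\beta_0+j\mathcal OS-S^2$. Hence

$$\zeta_m=\frac{j^{|m|}}{\prod_k|m_k|!}\ne0$$

at this point. The required values therefore form an open dense set, which meets the open set in Lemma 2. ∎

## References

Almomani, M. and Ajjarapu, V. (2026). Lyapunov exponents in power systems: a survey of theory and applications in stability, control, forecasting, and protection. arXiv:2610.23809.

Barabanov, N., Schiffer, J., Ortega, R. and Efimov, D. (2017). Conditions for almost global attractivity of a synchronous generator connected to an infinite bus. *IEEE Trans. Automat. Control*, 62, 4905–4916.

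Brune, O. (1931). Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *J. Math. and Phys.*, 10, 191–236.

Caliskan, S.Y. and Tabuada, P. (2014). Compositional transient stability analysis of multimachine power networks. *IEEE Trans. Control Netw. Syst.*, 1, 4–14.

Capiński, M.J., Turaev, D. and Zgliczyński, P. (2018). Computer assisted proof of the existence of the Lorenz attractor in the Shimizu–Morioka system. *Nonlinearity*, 31, 5410–5440.

Chiang, H.-D., Liu, C.-W., Varaiya, P.P., Wu, F.F. and Lauby, M.G. (1993). Chaos in a simple power system. *IEEE Trans. Power Syst.*, 8, 1407–1417.

Choi, Y. and LeBlanc, V.G. (2006). Toroidal normal forms for bifurcations in retarded functional differential equations I. *J. Differential Equations*, 227, 166–203.

Faria, T. and Magalhães, L.T. (1995). Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points. *Proc. Roy. Soc. Edinburgh A*, 125, 759–776.

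Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, 21, 193–226.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31, 53–98.

Haragus, M. and Iooss, G. (2011). *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems*. Springer.

Herrero, R., Pi, F., Rius, J. and Orriols, G. (2012). About the oscillatory possibilities of the dynamical systems. *Physica D*, 241; arXiv:0911.2157.

Jiang, X. (2026). Shifted dissipativity and rotor-angle feedback for orbital stability of power networks. arXiv:2604.25738.

Karatetskaia, E., Kazakov, A., Safonov, K. and Turaev, D. (2024). Robust chaos in a totally symmetric network of four phase oscillators. arXiv:2408.06435.

Khodabakhshloo, M., Ratnam, E.L. and Petersen, I.R. (2026). Equilibrium points and stability of synchronous machine systems. arXiv:2605.04788.

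Kopell, N. and Washburn, R.B. (1982). Chaotic motions in the two-degree-of-freedom swing equations. *IEEE Trans. Circuits Syst.*, 29, 738–746.

Lang, R. and Kobayashi, K. (1980). External optical feedback effects on semiconductor injection laser properties. *IEEE J. Quantum Electron.*, 16, 347–355.

Natarajan, V. and Weiss, G. (2018). Almost global asymptotic stability of a grid-connected synchronous generator. *Math. Control Signals Systems*, 30, 10.

Poláčik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations*, 89, 244–271.

Salam, F.M.A., Marsden, J.E. and Varaiya, P.P. (1984). Arnold diffusion in the swing equations of a power system. *IEEE Trans. Circuits Syst.*, 31, 673–688.

Shil'nikov, A.L., Shil'nikov, L.P. and Turaev, D.V. (1993). Normal forms and Lorenz attractors. *Int. J. Bifurcation and Chaos*, 3, 1123–1139.

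Vanderbauwhede, A. (1989). Centre manifolds, normal forms and elementary bifurcations. *Dynamics Reported*, 2, 89–169.

Whitham, G.B. (1974). *Linear and Nonlinear Waves*. Wiley.
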